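\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Mirr}{Mirr}

\title[Mirror Descent with Many Prox-Functions]
{Optimal Convergence Rate for Mirror Descent Methods with Many
Prox-Functions and Time-Varying Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mirror descent with a perfectly tuned step size minimizes a non-smooth convex
function to accuracy $B/\sqrt N$ in $N$ iterations, where $B$ depends on the
norm, the prox-function and the starting point. Suppose that $K$ such choices
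are available, with unknown constants $B_1,\dots,B_K$, and that the objective
varies by at most $W$ on the feasible set. We give a method that uses one
subgradient per iteration and, for every $N$, has error at most
\[
\min_j \frac{B_j}{\sqrt N}+W\bigl((2KN^2)^{1/N}-1\bigr).
\]
A matching lower bound shows that, when $\ln N\ll\ln K\ll N$, the minimax error
of deterministic methods is $\min_jB_j/\sqrt N+(1+o(1))W\ln K/N$. Thus both
terms have the exact constant. The earlier additive price for selecting a
prox-function was of order $W\sqrt{\ln K/N}$. The method does not need a bounded
Bregman divergence, whereas classical mirror descent is shown to lose the rate
$O(N^{-1/2})$ without that hypothesis, for every predetermined step size
sequence. Composite problems and problems with functional constraints are also
treated.
\end{abstract}

\maketitle

\section{Introduction}

Subgradient methods go back to Shor and Polyak \cite{Shor,Polyak69}. For a convex
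$M$-Lipschitz function with a minimizer at Euclidean distance $R$ from the
starting point, the best of $N$ test points can be made accurate to
$MR/\sqrt N$, and in high dimension this is optimal \cite{NY,DT}. Mirror descent
\cite{NY,BT} replaces the squared distance by the Bregman divergence $V$ of a
$\sigma$-strongly convex prox-function. Its error is at most
\begin{equation}\label{eq:B}
\frac{B}{\sqrt N},\qquad B=M\sqrt{\frac{2V(x^*,x^1)}{\sigma}} .
\end{equation}
The constant step size that gives \eqref{eq:B} depends on $N$, $M$ and
$V(x^*,x^1)$. Polyak-type steps give the same bound if the optimal value is known
\cite{DLLM,KDPT}.

Time-varying steps $\gamma_k$ of order $1/\sqrt k$ do not depend on $N$, but
their textbook analysis loses a factor $\log N$. On bounded domains this factor
can be removed by suitable averaging \cite{NL,ZZX1}. The main theorem of Alkousa,
Stonyakin, Abdo and Alcheikh \cite[Theorem 3.1]{ASAA} assumes
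\begin{equation}\label{eq:H}
\max_{x\in Q}V(x^*,x)\le V(x^*,x^1)<\infty .
\end{equation}
It states that, for non-increasing steps and $m\ge-1$, the average $\hat x$ of
the iterates with weights $\gamma_k^{-m}$ satisfies
\begin{equation}\label{eq:source}
f(\hat x)-f(x^*)\le\frac1{\sum_{k=1}^N\gamma_k^{-m}}
\left(\frac{V(x^*,x^1)}{\gamma_N^{m+1}}
+\frac1{2\sigma}\sum_{k=1}^N\frac{\|\nabla f(x^k)\|_*^2}{\gamma_k^{m-1}}\right).
\end{equation}
The rates derived there from \eqref{eq:source} are at best $\sqrt2\,B/\sqrt N$.
Hypothesis \eqref{eq:H} excludes the entropy on the simplex.

Several refinements are known. Yuan and Alkousa \cite{YA} dispense with the
Lipschitz constant. Dual averaging and stabilized mirror descent \cite{Nes,FHPF}
avoid \eqref{eq:H}, with leading constant $\sqrt2$ when tuned. In the bounded
Euclidean case, Zhu, Zhang and Xia \cite{ZZX2} reach the constant $1.0285$ with
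an online average and prove that about $1.0261$ is the limit for steps
proportional to $1/\sqrt k$. Zoll and Grimmer \cite{ZG} show that no fixed-step
method is exactly optimal for all $N$. Carmon and Hinder \cite{CH} adapt to an
unknown Euclidean distance at the cost of a doubly logarithmic factor.

All these results fix the norm, the prox-function and the starting point in
advance. This choice can change $B$ by a power of the dimension \cite{GMS}, and
the best choice depends on the unknown objective. Running $K$ candidates in turn
multiplies the error by $\sqrt K$. Online learning does better
\cite{FKMS,Cut,GMS}, but its guarantees still pay for the selection at order
$N^{-1/2}$. For example, the portfolio theorem of Gupta, Moondra and Singh
\cite[Theorem 4]{GMS} adds $2W\sqrt{\ln K/N}$ to the bound of the best candidate,
where $W$ bounds the variation of $f$ on the feasible set.

In this paper we show that, for minimizing a fixed function, the selection costs
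only a term of order $1/N$, and we find its exact constant.
\begin{enumerate}
\item Given only $W$ and the $K$ candidates, Algorithm \ref{alg1} satisfies
\begin{equation}\label{eq:intro}
\min_{k\le N}f(x^k)-f(x^*)\le\min_{j\le K}\frac{B_j}{\sqrt N}
+W\bigl((2KN^2)^{1/N}-1\bigr)
\end{equation}
for all $N$, without \eqref{eq:H} (Theorem \ref{thm:main}). If $\min_jB_j$ is at
least of order $W$, then $e^{o(\sqrt N)}$ candidates cost only a factor $1+o(1)$
over the best one, perfectly tuned.
\item For $\ln N\ll\ln K\ll N$, no deterministic first-order method improves the
constant in either term of \eqref{eq:intro} (Corollary \ref{cor:minimax}).
\item The method has to be changed in order to drop \eqref{eq:H}. Without this
hypothesis, no predetermined step sizes and no averaging give classical mirror
descent the rate $O(N^{-1/2})$ (Theorem \ref{thm:classical}).
\end{enumerate}
These results concern the number of oracle calls. Iteration $k$ of Algorithm
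\ref{alg1} makes up to $2Kk$ mirror steps, or $K(1+\lceil\log_2k\rceil)$ if one
accepts a factor $2$ in the bound. Unlike \cite{ASAA}, we use function values,
but only to select the best point.

The ingredients have precedents. The step sizes are of Polyak type
\cite{Polyak69,DLLM}. The weights follow the Prod rule \cite{CMS,GSE}. Sharing
one subgradient among a grid of learners is an idea of MetaGrad \cite{EK}. Rates
of order $\ln K/N$ are classical in prediction when one expert has zero loss
\cite{LW}. That all linearizations lie below a single function was recently used
to beat online rates for mismatched norms \cite{BGMM,MG}. To our knowledge, the
inequality \eqref{eq:intro} for a family of prox-functions and the matching
two-term lower bound are new.

Sect.~\ref{sec:fund} collects notation and two lemmas. Sect.~\ref{sec:main}
proves the main theorem. Sect.~\ref{sec:comp} and Sect.~\ref{sec:func} extend it
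to composite problems and to functional constraints. Sect.~\ref{sec:lower}
contains the lower bounds.

\section{Fundamentals}\label{sec:fund}

Let $Q$ be a compact convex subset of a finite-dimensional real vector space. All
convex functions below are continuous on $Q$. At a point $x\in Q$ the oracle
returns $f(x)$ and a subgradient $\nabla f(x)$. We write
\[
\osc f=\max_Qf-\min_Qf,\qquad [t]_+=\max\{t,0\}.
\]

A \emph{prox-structure} consists of a norm $\|\cdot\|$ with dual norm
$\|\cdot\|_*$, a function $\psi$ that is $\sigma$-strongly convex on $Q$ for this
norm, and a starting point in $Q$. Its Bregman divergence and mirror step are
\begin{gather*}
V(u,z)=\psi(u)-\psi(z)-\langle\nabla\psi(z),u-z\rangle\ge\frac\sigma2\|u-z\|^2,\\
\Mirr(z,\xi)=\arg\min_{u\in Q}\{\langle\xi,u\rangle+V(u,z)\}.
\end{gather*}
We assume that $\psi$ is differentiable at the starting point and at every point
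reached from it by mirror steps. This covers the entropy on the simplex with a
positive starting point.

The first lemma is standard \cite{CT,BT}.

\begin{lemma}\label{lem:step}
\textup{(a)} If $z^+=\Mirr(z,\xi)$, then for all $u\in Q$
\[
V(u,z^+)\le V(u,z)-\langle\xi,z-u\rangle+\frac{\|\xi\|_*^2}{2\sigma}.
\]
\textup{(b)} Let $\psi$ be differentiable on $Q$, and let $z^+$ minimize
$V(\cdot,z)$ over a closed convex set $C\subseteq Q$. Then for all $u\in C$
\[
V(u,z^+)\le V(u,z)-\frac\sigma2\|z^+-z\|^2 .
\]
\end{lemma}

\begin{proof}
The optimality condition
$\langle\xi+\nabla\psi(z^+)-\nabla\psi(z),u-z^+\rangle\ge0$ and the three points
identity give
\[
V(u,z^+)\le V(u,z)-\langle\xi,z-u\rangle+\langle\xi,z-z^+\rangle-V(z^+,z).
\]
With $t=\|z^+-z\|$, the last two terms sum to at most
$\|\xi\|_*t-\sigma t^2/2\le\|\xi\|_*^2/(2\sigma)$. This proves (a). For (b), take
$\xi=0$ and replace $Q$ by $C$.
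\end{proof}

For $L\ge1$ put
\begin{equation}\label{eq:omega}
\omega_N(L)=\min\{1,\,L^{1/N}-1\}\le\frac{\log_2L}{N}.
\end{equation}
The inequality holds because $2^t-1\le t$ on $[0,1]$. The next lemma is the
source of the exact constants.

\begin{lemma}\label{lem:scalar}
Let $0<\delta\le W$, $B\ge0$, $L\ge1$ and $y_1,\dots,y_N\in[0,W]$. If
\[
\sum_{k=1}^Ny_k^2\le B^2\qquad\text{and}\qquad
\prod_{k=1}^N\Bigl(1+\frac{\delta-y_k}{W}\Bigr)\le L,
\]
then $\delta\le B/\sqrt N+W\omega_N(L)$.
\end{lemma}

\begin{proof}
By scaling, assume $W=1$. Let $b=(\frac1N\sum_ky_k^2)^{1/2}\le B/\sqrt N$. If
$\delta\le b$ there is nothing to prove, so let $b<\delta$ and put
$c=1+\delta-b$. We claim that
\begin{equation}\label{eq:jensen}
\prod_{k=1}^N(1+\delta-y_k)\ge c^N .
\end{equation}
This is an equality if $b=0$, so let $b>0$. For every $u>0$,
\[
\frac{u-c}{c}-\ln\frac uc=\int_c^u\frac{t-c}{ct}\,dt
\le\frac{(u-c)^2}{2c\min\{u,c\}} .
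\]
Take $u=1+\delta-y_k$. Then $u-c=b-y_k$ and $\min\{u,c\}\ge\delta>b$. Hence
\[
\ln\frac{1+\delta-y_k}{c}\ge\frac1c\Bigl(b-y_k-\frac{(b-y_k)^2}{2b}\Bigr)
=\frac{b^2-y_k^2}{2bc}.
\]
The right-hand sides sum to zero over $k$, which proves \eqref{eq:jensen}. Thus
$c^N\le L$, that is, $\delta-b\le L^{1/N}-1$. Also $\delta-b\le1$.
\end{proof}

\section{Mirror descent method with many prox-functions for constrained problem}
\label{sec:main}

Consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in Q}f(x),
\end{equation}
where $f$ is convex and a number $W>0$ with $\osc f\le W$ is known. For instance,
$W$ may be a Lipschitz constant of $f$ times the diameter of $Q$, in any one
norm. Let $x^*$ be any solution.

We are given $K$ prox-structures. The $j$-th has norm $\|\cdot\|_j$, modulus
$\sigma_j$, divergence $V_j$, mirror step $\Mirr_j$ and starting point $z_j$. Fix
numbers $\pi_j>0$ with sum $1$, for example $\pi_j=1/K$.

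The method keeps a list of \emph{threads} $(j,\varepsilon,z,p)$. Here $j$ is the
index of a structure, $\varepsilon\ge0$ is a \emph{margin}, $z\in Q$ is a point
and $p$ is a weight. The margin is the thread's guess of the error
$f(x^k)-f(x^*)$. The oracle is called only at the weighted mean of the points.
Throughout, a step size is set to $0$ when the subgradient is zero.

\begin{algorithm}[ht]
\caption{Mirror descent method with many prox-functions.}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $K$ prox-structures, weights $\pi_j$, bound $W$.
\STATE Create the threads $(j,0,z_j,\pi_j)$, $j=1,\dots,K$.
\FOR{$k=1,2,\dots$}
\STATE Set $x^k=\sum p\,z$ (sum over all threads) and $\xi^k=\nabla f(x^k)$.
\FOR{each thread $(j,\varepsilon,z,p)$}
\STATE $r=\langle\xi^k,z-x^k\rangle$, \quad
$\gamma=\sigma_j[\varepsilon+r]_+/\|\xi^k\|_{j,*}^2$,
\STATE $z\leftarrow\Mirr_j(z,\gamma\xi^k)$, \quad
$p\leftarrow p\bigl(1-\frac{k}{k+1}\cdot\frac rW\bigr)$.
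\ENDFOR
\STATE If $k\in\{1,2,4,8,\dots\}$, split each thread $(j,\varepsilon,z,p)$ into
$(j,\varepsilon,z,\frac p2)$ and $(j,\varepsilon+\frac W{2k},z,\frac p2)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\hat x_N$ be a point with the least objective value among $x^1,\dots,x^N$.
Put
\begin{equation}\label{eq:Bj}
B_j=M_j\sqrt{\frac{2V_j(x^*,z_j)}{\sigma_j}},
\end{equation}
where $M_j$ is any upper bound on $\max_{k\le N}\|\xi^k\|_{j,*}$. The algorithm
does not use these numbers.

\begin{theorem}\label{thm:main}
Let $f$ be convex with $\osc f\le W$. Then, for every $N\ge1$, Algorithm
\ref{alg1} applied to problem \eqref{eq:problem} satisfies
\begin{equation}\label{eq:main}
f(\hat x_N)-f(x^*)\le\min_{1\le j\le K}
\left\{\frac{B_j}{\sqrt N}+W\,\omega_N\Bigl(\frac{2N^2}{\pi_j}\Bigr)\right\}.
\end{equation}
In particular, \eqref{eq:intro} holds when $\pi_j=1/K$.
\end{theorem}

\begin{proof}
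We first check by induction that the weights are positive and sum to $1$, so that
$x^k\in Q$. For every thread, convexity gives $r\le f(z)-f(x^k)\le W$, so the
weights stay positive. The definition of $x^k$ gives $\sum p\,r=0$, so the update
preserves their sum. Splitting preserves it too.

Fix $N$ and $j$, and let $\delta=f(\hat x_N)-f(x^*)\le W$. We may assume
$\delta>0$, and then $\xi^k\ne0$ for $k\le N$. Put $n_k=2^{\lceil\log_2k\rceil}$.
During iteration $k$, structure $j$ has one thread for each margin $iW/n_k$,
$0\le i<n_k$. Follow the thread with the largest margin $\varepsilon_k$ not
exceeding $\delta$. Since $n_k\ge k$,
\begin{equation}\label{eq:track}
\delta-\frac Wk\le\varepsilon_k\le\delta\le f(x^k)-f(x^*),\qquad k=1,\dots,N.
\end{equation}
The thread followed at iteration $k+1$ is either the one followed at iteration
$k$ or one of its two halves. Let $z^k$ be its point at the start of iteration
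$k$, and let $r_k$, $\gamma_k$ be its values of $r$, $\gamma$. Thus $z^1=z_j$ and
$z^{k+1}=\Mirr_j(z^k,\gamma_k\xi^k)$. Put $y_k=[\varepsilon_k+r_k]_+$. Then
$y_k\le W$, because
\[
\varepsilon_k+r_k\le\bigl(f(x^k)-f(x^*)\bigr)+\bigl(f(z^k)-f(x^k)\bigr)\le W .
\]

We now show that a large $y_k$ brings the thread closer to $x^*$. By convexity
and \eqref{eq:track},
\[
\langle\xi^k,z^k-x^*\rangle=r_k+\langle\xi^k,x^k-x^*\rangle\ge r_k+\varepsilon_k .
\]
Lemma \ref{lem:step}(a) and the formula for $\gamma_k$ therefore give
\[
V_j(x^*,z^{k+1})-V_j(x^*,z^k)
\le-\gamma_ky_k+\frac{\gamma_k^2\|\xi^k\|_{j,*}^2}{2\sigma_j}
=-\frac{\sigma_jy_k^2}{2\|\xi^k\|_{j,*}^2}.
\]
Summing over $k$, we obtain
\begin{equation}\label{eq:squares}
\sum_{k=1}^Ny_k^2\le B_j^2 .
\end{equation}

Next we bound the weight of the thread from below. By \eqref{eq:track},
$-r_k\ge\varepsilon_k-y_k\ge\delta-W/k-y_k$. Hence
\[
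1-\frac k{k+1}\cdot\frac{r_k}W
=\frac k{k+1}\Bigl(1+\frac1k-\frac{r_k}W\Bigr)
\ge\frac k{k+1}\Bigl(1+\frac{\delta-y_k}W\Bigr)>0 .
\]
The weight starts at $\pi_j$, and the splittings before iteration $N$ divide it
by $n_N$. After the update in iteration $N$ it is at most $1$. Since
$\prod_{k\le N}\frac k{k+1}=\frac1{N+1}$, it follows that
\begin{equation}\label{eq:product}
\prod_{k=1}^N\Bigl(1+\frac{\delta-y_k}W\Bigr)
\le\frac{(N+1)n_N}{\pi_j}\le\frac{2N^2}{\pi_j}.
\end{equation}
The last step uses $n_1=1$ and $n_N\le2(N-1)$ for $N\ge2$. Lemma
\ref{lem:scalar}, applied to \eqref{eq:squares} and \eqref{eq:product}, gives
\eqref{eq:main}.
\end{proof}

The case $K=1$ is the setting of \cite{ASAA}.

\begin{corollary}\label{cor:one}
For $K=1$ and every $N$, without hypothesis \eqref{eq:H},
\[
f(\hat x_N)-f(x^*)\le\frac B{\sqrt N}+\frac{W\log_2(2N^2)}N .
\]
If in addition $V(x^*,x)\le\theta$ and $\|\nabla f(x)\|_*\le M$ for all $x\in Q$,
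one may take $W=M\sqrt{2\theta/\sigma}$, and then
\[
f(\hat x_N)-f(x^*)\le M\sqrt{\frac{2\theta}{\sigma N}}
\left(1+\frac{\log_2(2N^2)}{\sqrt N}\right).
\]
\end{corollary}

\begin{proof}
Combine \eqref{eq:main} with \eqref{eq:omega}. For the second claim, note that
$f(x)-f(x^*)\le M\|x-x^*\|\le M\sqrt{2\theta/\sigma}$ on $Q$.
\end{proof}

\begin{remark}
For non-increasing steps and $m\ge-1$, the Cauchy--Schwarz inequality gives
$(\sum_k\gamma_k^{-m})^2\le N\gamma_N^{-m-1}\sum_k\gamma_k^{1-m}$. Hence, when all
subgradient norms equal $M$, the right-hand side of \eqref{eq:source} is at least
$B/\sqrt N$. The leading term in \eqref{eq:main} is thus the best worst-case
value that \eqref{eq:source} can take over all step sizes, all $m$ and all $K$
structures.
\end{remark}

The number of threads can be reduced at the cost of a factor $2$.

\begin{corollary}\label{cor:cheap}
Modify Algorithm \ref{alg1} so that only threads with margin $0$ are split. Then
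iteration $k$ makes $K(1+\lceil\log_2k\rceil)$ mirror steps, and for every $N$
\[
f(\hat x_N)-f(x^*)\le2\min_{1\le j\le K}
\left\{\frac{B_j}{\sqrt N}+\frac WN\log_2\frac{2N^2}{\pi_j}\right\}.
\]
\end{corollary}

\begin{proof}
The margins during iteration $k$ are $0$ and $W2^{-i}$, $1\le i\le\log_2n_k$. Let
$\Delta=f(\hat x_N)-f(x^*)$. The claim is clear if $\Delta\le W/n_N$. Otherwise
choose $1\le i\le\log_2n_N$ such that $\delta=W2^{-i}$ satisfies
$\delta\le\Delta\le2\delta$. Follow the thread with margin $0$ for $k\le2^{i-1}$
and its half with margin $\delta$ afterwards. Then \eqref{eq:track} holds, and
splitting divides the weight by $2^i\le n_N$. So \eqref{eq:squares} and
\eqref{eq:product} hold as before. Lemma \ref{lem:scalar} and \eqref{eq:omega}
now bound $\delta$.
\end{proof}

\section{Mirror descent method with many prox-functions for constrained
composite problem}\label{sec:comp}

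We turn to the problem
\begin{equation}\label{eq:comp}
\min_{x\in Q}\{F(x)=f(x)+h(x)\},
\end{equation}
where $h$ is known explicitly and should not contribute to the subgradient norms.
In this section $x^*$ and $\hat x_N$ refer to $F$.

\begin{assumption}\label{ass}
The functions $f$ and $h$ are convex, $h\ge0$, and $\osc F\le\tau W$ for some
$\tau\in(0,1)$. Every prox-function is differentiable on $Q$.
\end{assumption}

We replace the mirror step by a Bregman projection onto a level set of the
composite model, as in \cite{Kiw,KDPT} for linear models.

\begin{algorithm}[ht]
\caption{Composite version of Algorithm \ref{alg1}.}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $K$ prox-structures, weights $\pi_j$, bound $W$.
\STATE Create the threads $(j,0,z_j,\pi_j)$, $j=1,\dots,K$.
\FOR{$k=1,2,\dots$}
\STATE Set $x^k=\sum p\,z/\sum p$ and $\xi^k=\nabla f(x^k)$.
\STATE Define $\ell_k(u)=\langle\xi^k,u-x^k\rangle+h(u)-h(x^k)$.
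\FOR{each thread $(j,\varepsilon,z,p)$}
\STATE $r=\ell_k(z)$, \quad
$p\leftarrow p\bigl(1-\frac{k}{k+1}\cdot\frac rW\bigr)$,
\STATE $z\leftarrow\arg\min\{V_j(u,z):u\in Q,\ \ell_k(u)\le-\varepsilon\}$,
if such $u$ exist.
\ENDFOR
\STATE Split the threads as in Algorithm \ref{alg1}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:comp}
Let Assumption \ref{ass} hold and put $c_\tau=-\ln(1-\tau)/\ln(1+\tau)$. Then,
for all $N$ and $j$, Algorithm \ref{alg2} applied to problem \eqref{eq:comp}
satisfies
\[
F(\hat x_N)-F(x^*)\le\frac{c_\tau}N
\left(\sqrt{\frac{2V_j(x^*,z_j)}{\sigma_j}\sum_{k=1}^N\|\xi^k\|_{j,*}^2}
+h(z_j)\right)+\frac WN\log_2\frac{2N^2}{\pi_j}.
\]
\end{theorem}

\begin{proof}
The function $\ell_k$ is convex, vanishes at $x^k$, and satisfies
$\ell_k(u)\le F(u)-F(x^k)$. Hence $r\le W$ for every thread, and
$\sum p\,r\ge0$ by Jensen's inequality. So the weights stay positive and their
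sum is at most $1$.

Let $\delta=F(\hat x_N)-F(x^*)>0$. Follow the same threads as in the proof of
Theorem \ref{thm:main}, with $r_k=\ell_k(z^k)$ and $y_k=[\varepsilon_k+r_k]_+$.
Then \eqref{eq:track} holds for $F$, both $\delta$ and $y_k$ lie in $[0,\tau W]$,
and the derivation of \eqref{eq:product} is unchanged.

Since $\ell_k(x^*)\le-\varepsilon_k$, the level set contains $x^*$. Lemma
\ref{lem:step}(b) gives
\[
\sum_{k=1}^N\|z^{k+1}-z^k\|_j^2\le\frac{2V_j(x^*,z_j)}{\sigma_j}.
\]
If $y_k>0$, then $y_k\le\ell_k(z^k)-\ell_k(z^{k+1})$. If $y_k=0$, then
$z^{k+1}=z^k$. In both cases
\[
y_k\le\|\xi^k\|_{j,*}\|z^{k+1}-z^k\|_j+h(z^k)-h(z^{k+1}).
\]
By the Cauchy--Schwarz inequality and $h\ge0$, the sum $\sum_ky_k$ is at most the
expression in large parentheses in the theorem.

Finally, $1+(\delta-y_k)/W\ge(1+\delta/W)(1-y_k/W)$, and by concavity
$\ln(1\pm t)\ge(t/\tau)\ln(1\pm\tau)$ for $t\in[0,\tau]$. Taking logarithms in
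\eqref{eq:product}, we find
\[
N\delta\ln(1+\tau)+\ln(1-\tau)\sum_{k=1}^Ny_k\le\tau W\ln\frac{2N^2}{\pi_j}.
\]
Divide by $N\ln(1+\tau)$ and use $\ln(1+\tau)\ge\tau\ln2$.
\end{proof}

\begin{remark}
We have $c_{1/2}<1.71$, and $c_\tau\to1$ as $\tau\to0$. For $h=0$ the theorem
gives a bound for problem \eqref{eq:problem} which, like \eqref{eq:source},
depends on the individual subgradient norms rather than on their maximum.
\end{remark}

\section{Mirror descent method with many prox-functions for problems with
functional constraints}\label{sec:func}

Let $f$ and $g$ be convex, and let $x^*$ solve the feasible problem
\begin{equation}\label{eq:func}
\min\{f(x):x\in Q,\ g(x)\le0\}.
\end{equation}
Several constraints are handled by taking their maximum. A point $x\in Q$ is an
\emph{$\varepsilon$-solution} if $f(x)-f(x^*)\le\varepsilon$ and
$g(x)\le\varepsilon$. We use Polyak's switching rule \cite{Polyak67}. As in
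\cite{ASAA}, the accuracy $\varepsilon$ is an input, so one thread per structure
suffices.

\begin{algorithm}[ht]
\caption{Version of Algorithm \ref{alg1} for functional constraints.}\label{alg3}
\begin{algorithmic}[1]
\REQUIRE $K$ prox-structures, weights $\pi_j$, bound $W$, accuracy
$\varepsilon>0$.
\STATE Create the threads $(j,\varepsilon,z_j,\pi_j)$, $j=1,\dots,K$.
\FOR{$k=1,2,\dots$}
\STATE Set $x^k=\sum p\,z$.
\STATE If $g(x^k)\le\varepsilon$ (productive step), set $\xi^k=\nabla f(x^k)$.
Otherwise set $\xi^k=\nabla g(x^k)$.
\FOR{each thread $(j,\varepsilon,z,p)$}
\STATE $r=\langle\xi^k,z-x^k\rangle$, \quad
$\gamma=\sigma_j[\varepsilon+r]_+/\|\xi^k\|_{j,*}^2$,
\STATE $z\leftarrow\Mirr_j(z,\gamma\xi^k)$, \quad $p\leftarrow p\,(1-r/W)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:func}
Let $\osc f\le W$ and $\osc g\le W$, and define $B_j$ by \eqref{eq:Bj}. Suppose
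that for some $j$
\begin{equation}\label{eq:enough}
\frac{B_j}{\sqrt N}+W\omega_N(1/\pi_j)<\varepsilon .
\end{equation}
Then one of the first $N$ steps of Algorithm \ref{alg3} is productive, and the
productive point with the least value of $f$ is an $\varepsilon$-solution of
\eqref{eq:func}.
\end{theorem}

\begin{proof}
As before, the weights are non-negative and sum to $1$. It suffices to show that
one of $x^1,\dots,x^N$ is an $\varepsilon$-solution. Suppose that none is. Let
$\phi_k$ be $f$ on productive steps and $g$ on the others. Then
\[
\varepsilon<\phi_k(x^k)-\phi_k(x^*)\le\langle\xi^k,x^k-x^*\rangle,
\qquad k\le N,
\]
and in particular $\varepsilon<W$. For the thread of structure $j$ put
$y_k=[\varepsilon+r_k]_+$. Since $r_k\le\phi_k(z^k)-\phi_k(x^k)$, we have
$y_k\le W$. The proof of \eqref{eq:squares} applies unchanged. The weight of the
thread never exceeds $1$, so
\[
\prod_{k=1}^N\Bigl(1+\frac{\varepsilon-y_k}W\Bigr)
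\le\prod_{k=1}^N\Bigl(1-\frac{r_k}W\Bigr)\le\frac1{\pi_j}.
\]
Lemma \ref{lem:scalar} with $\delta=\varepsilon$ now contradicts
\eqref{eq:enough}.
\end{proof}

\begin{corollary}
With $\pi_j=1/K$, Algorithm \ref{alg3} finds an $\varepsilon$-solution as soon as
\[
N>\min_j\frac{B_j^2}{\varepsilon^2}+\frac{2W\log_2K}{\varepsilon}.
\]
\end{corollary}

\begin{proof}
Condition \eqref{eq:enough} follows from \eqref{eq:omega} and
$B_j/\sqrt N\le\varepsilon/2+B_j^2/(2\varepsilon N)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Optimality of both terms}

A deterministic first-order method chooses each test point $x^k\in Q$ as a
function of the earlier oracle answers. It may know $Q$, the prox-structures, $N$
and all parameters of the problem class. The construction below uses two blocks
of variables. The second block is the resisting oracle of \cite{NY}. The first
block hides which structure is the good one.

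\begin{theorem}\label{thm:lower}
Let $K>N\ge1$ and $0<b<W/2$, and put
\[
\rho=(W-2b)\bigl(1-(N/K)^{1/N}\bigr).
\]
There are a polytope $Q\subset\mathbb R^{K+N}$ and $K$ quadratic prox-structures
with a common starting point that have the following property. For every
deterministic first-order method there is a convex piecewise linear function $f$,
with an oracle, such that
\[
\osc f\le W,\qquad\min_jB_j\le b\sqrt N+2\rho,\qquad
\min_{k\le N}f(x^k)-f(x^*)\ge b+\rho .
\]
Here the constants $M_j$ in \eqref{eq:Bj} bound all subgradients of $f$ on
$\mathbb R^{K+N}$.
\end{theorem}

\begin{proof}
Write $x=(u,v)$ and let
\[
Q=\Bigl\{u\in\mathbb R_+^K:\sum_iu_i\le1\Bigr\}\times[-b,b]^N .
\]
Put $\beta=b\sqrt N$. Structure $j$ has starting point $0$, modulus $1$ and
prox-function $\frac12\|\cdot\|_j^2$, where
\[
\|(u,v)\|_j^2=\rho\beta\,u_j^2+\frac{KW^2\beta}{\rho}\sum_{i\ne j}u_i^2+\|v\|_2^2 .
\]
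Let $q=(N/K)^{1/N}<1$, $m_0=K$ and $m_k=\lfloor qm_{k-1}\rfloor$. By induction
$m_k>q^kK-k$ for $k\ge1$. Hence $m_0>m_1>\dots>m_N\ge1$.

\emph{The oracle.} Let $I_0=\{1,\dots,K\}$. Given the test point
$x^k=(u^k,v^k)$, let $I_k$ consist of $m_k$ indices $i\in I_{k-1}$ with the
smallest values $u_i^k$. Define $a^k\in\mathbb R^K$ by
\[
a_i^k=\begin{cases}
-\rho,&i\in I_k,\\
\rho\,m_k/(m_{k-1}-m_k),&i\in I_{k-1}\setminus I_k,\\
0,&i\notin I_{k-1}.
\end{cases}
\]
The entries of $a^k$ sum to zero. Since $m_k\le qm_{k-1}$,
\begin{equation}\label{eq:entries}
-\rho\le a_i^k\le\frac{\rho q}{1-q}=W-2b-\rho .
\end{equation}
Let $i_k$ maximize $|v_i^k|$ over $\{1,\dots,N\}\setminus\{i_1,\dots,i_{k-1}\}$,
and choose $s_k\in\{-1,1\}$ with $s_kv^k_{i_k}=|v^k_{i_k}|$. Put
\[
\ell_k(u,v)=\langle a^k,u\rangle+s_kv_{i_k}.
\]
The oracle returns the value $\max_{t\le k}\ell_t(x^k)$ and the gradient of the
maximizing piece of least index. After $N$ steps, define
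$f=\max_{t\le N}\ell_t$.

\emph{Consistency.} Fix $k$. Choose $\mu$ such that $u_i^k\le\mu$ on $I_k$ and
$u_i^k\ge\mu$ on $I_{k-1}\setminus I_k$. Let
$D=\rho\sum_{i\in I_k}(\mu-u_i^k)\ge0$. Because $a^k$ has zero sum,
\[
\langle a^k,u^k\rangle=\sum_ia_i^k(u_i^k-\mu)\ge D .
\]
For $t>k$, the vector $a^t$ has zero sum, is supported on $I_k$, and has entries
at least $-\rho$. Therefore
\[
\langle a^t,u^k\rangle=\sum_{i\in I_k}(-a_i^t)(\mu-u_i^k)\le D .
\]
Also $s_tv^k_{i_t}\le|v^k_{i_k}|$. Thus $\ell_t(x^k)\le\ell_k(x^k)$ for $t>k$, so
all answers are those of the least-index oracle of $f$. Moreover,
$f(x^k)\ge\ell_k(x^k)\ge0$.

\emph{The parameters of $f$.} By \eqref{eq:entries}, every $\ell_k$ takes values
in $[-b-\rho,\,W-b-\rho]$ on $Q$, so $\osc f\le W$. Pick $j\in I_N$ and let
$x^*=(e_j,v^*)$, where $e_j$ is the $j$-th unit vector and $v^*_{i_k}=-bs_k$. All
pieces equal $-b-\rho$ at $x^*$. So $x^*$ is a minimizer, and
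$f(x^k)-f(x^*)\ge b+\rho$ for all $k\le N$.

For this $j$ we have $a_j^k=-\rho$ for all $k$, while $|a_i^k|\le W$ for all $i$.
Hence
\[
\|\nabla\ell_k\|_{j,*}^2\le\frac\rho\beta+\frac\rho\beta+1,
\qquad 2V_j(x^*,0)=\rho\beta+\beta^2 .
\]
Every subgradient of $f$ is a convex combination of the $\nabla\ell_k$.
Consequently $B_j^2\le(\beta+2\rho)(\beta+\rho)\le(\beta+2\rho)^2$.
\end{proof}

Let $\mathcal E(N,K,B,W)$ denote the minimax error
\[
\sup_{Q,\ K\text{ structures}}\ \inf_{\text{method}}\ \sup_f\
\Bigl(\min_{k\le N}f(x^k)-f(x^*)\Bigr).
\]
The infimum is over deterministic first-order methods. The inner supremum is over
convex functions and their oracles with $\osc f\le W$ and $\min_jB_j\le B$, where
$M_j$ bounds all subgradients the oracle can return.

\begin{corollary}\label{cor:minimax}
Let $N\to\infty$, and let $K$, $B$, $W$ depend on $N$ so that
\[
\ln N=o(\ln K),\qquad\ln K=o(N),\qquad\frac{3W\ln K}N\le B=o(W\sqrt N).
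\]
Then
\[
\mathcal E(N,K,B,W)=\frac B{\sqrt N}+(1+o(1))\frac{W\ln K}N .
\]
Algorithm \ref{alg1} attains this expansion without knowing $N$ or $B$.
\end{corollary}

\begin{proof}
Put $\kappa=W\ln K/N$. The second term of \eqref{eq:intro} equals
$(1+o(1))\kappa$, which gives the upper bound.

For the lower bound, apply Theorem \ref{thm:lower} with $b=(B-2\kappa)/\sqrt N$,
which is positive and $o(W)$. Then $\rho\le\kappa$, because $1-e^{-t}\le t$, and
$\rho=(1-o(1))\kappa$. Thus $\min_jB_j\le B$, and the error is at least
\[
b+\rho=\frac B{\sqrt N}-\frac{2\kappa}{\sqrt N}+(1-o(1))\kappa .\qedhere
\]
\end{proof}

\begin{remark}
The expansion is unchanged if a method may output a point that it has not tested.
Indeed, this amounts to replacing $N$ by $N+1$, which changes the first term by
$o(W/N)$ and the second by a factor $1+o(1)$. We do not claim that the second
term of \eqref{eq:intro} is sharp when $K$ is only polynomial in $N$.
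\end{remark}

\subsection{Classical mirror descent without the boundedness hypothesis}

Decreasing step sizes are known to fail for online mirror descent when the
divergence is unbounded \cite{OP}. We show that they also lose the optimal rate
on a fixed objective. Consider the method of \cite{ASAA},
\begin{equation}\label{eq:classical}
x^{k+1}=\Mirr(x^k,\gamma_k\nabla f(x^k)).
\end{equation}

\begin{theorem}\label{thm:classical}
For a sequence $\gamma_1,\gamma_2,\ldots>0$ put
\[
\Gamma_t=\sum_{k\le t}\gamma_k,\qquad H_t=\sum_{k\le t}\ln\cosh\gamma_k,\qquad
\eta_N=\min\Bigl\{1,\ \min_{1\le t\le N}\frac{1+H_t}{\Gamma_t}\Bigr\}.
\]
For every $N$ there is a convex function $f$ on a simplex, with an oracle
satisfying $\|\nabla f\|_\infty\le2$, for which the following holds. For the
entropy prox-function and the uniform starting point we have $V(x^*,x^1)=\ln2$,
and the iterates \eqref{eq:classical} satisfy
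\[
f(x)-f(x^*)\ge\frac{\eta_N}4
\qquad\text{for all }x\in\operatorname{conv}\{x^1,\dots,x^N\}.
\]
Moreover, $\sqrt N\,\eta_N\to\infty$ for every sequence, and
$\eta_N=\Omega(\ln N/\sqrt N)$ when $\gamma_k=c/\sqrt k$.
\end{theorem}

\begin{proof}
Index the coordinates by $(a,w)\in\{0,1\}\times\{-1,1\}^N$, and put
\begin{gather*}
P(x)=\sum_wx_{1,w},\qquad S_t(x)=\sum_ww_t\,x_{1,w},\\
f(x)=\eta_NP(x)+\max\{S_1(x),\dots,S_N(x),0\}.
\end{gather*}
The oracle uses the first maximizing entry of this list. We have
$f\ge\eta_NP\ge0$, and $f$ vanishes at the uniform distribution $x^*$ on the
coordinates with $a=0$. For this point $V(x^*,x^1)=\ln2$.

We claim that, for $k\le N$,
\[
x^k_{a,w}\ \text{ is proportional to }\
\exp\Bigl(-a\sum_{t<k}\gamma_t(\eta_N+w_t)\Bigr).
\]
This holds for $k=1$. If it holds for $k$, then
$S_t(x^k)=-P(x^k)\tanh\gamma_t<0$ for $t<k$, and $S_t(x^k)=0$ for $t\ge k$. So
the oracle returns the vector with entries $a(\eta_N+w_k)$, and the entropic step
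gives the claim for $k+1$. With $\Gamma_0=H_0=0$, it follows that
\[
\frac{P(x^k)}{1-P(x^k)}=\exp(H_{k-1}-\eta_N\Gamma_{k-1})\ge e^{-1}.
\]
Hence $P(x^k)\ge1/4$. Since $P$ is linear, $f\ge\eta_N/4$ on the convex hull.

To prove $\sqrt N\eta_N\to\infty$, it suffices to show that
$\Gamma_t/(1+H_t)=o(\sqrt t)$. If $\lambda=\ln\cosh\gamma$, then
\[
\gamma=\lambda+\ln\bigl(1+\sqrt{1-e^{-2\lambda}}\bigr)\le\lambda+\sqrt{2\lambda}.
\]
Thus $\Gamma_t\le H_t+\sqrt{2tH_t}$, which settles the case $H_t\to\infty$. If
$H_t$ is bounded, the same inequality gives $\sum_k\gamma_k^2<\infty$. Then
$\Gamma_t\le\Gamma_s+(t\sum_{k>s}\gamma_k^2)^{1/2}$ for every $s$, so
$\Gamma_t=o(\sqrt t)$.

For $\gamma_k=c/\sqrt k$ we have $\Gamma_t\le2c\sqrt t$ and
$1+H_t\ge c'(2+\ln t)$, with $c'>0$ depending only on $c$. The function
$(2+\ln t)/\sqrt t$ decreases for $t\ge1$, which gives the last claim.
\end{proof}

\begin{remark}
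These instances have $\sigma=1$ for the $\ell_1$ norm and $\osc f\le2$. By
Corollary \ref{cor:one}, Algorithm \ref{alg1} solves them to accuracy
$2\sqrt{2\ln2/N}+2\log_2(2N^2)/N$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ASAA} M.~S. Alkousa, F.~S. Stonyakin, A.~M. Abdo, M.~M. Alcheikh,
Optimal convergence rate for mirror descent methods with special time-varying
step sizes rules, arXiv:2401.04754.

\bibitem{BT} A. Beck, M. Teboulle, Mirror descent and nonlinear projected
subgradient methods for convex optimization, Oper. Res. Lett. 31 (2003).

\bibitem{BGMM} B. Bullins, C. Guzm\'an, D. Mart\'inez-Rubio, M. Molina, The
first-order oracle complexity of Lipschitz convex optimization in nondual
settings, arXiv:2609.20687.

\bibitem{CH} Y. Carmon, O. Hinder, Making SGD parameter-free, COLT 2022.

\bibitem{CMS} N. Cesa-Bianchi, Y. Mansour, G. Stoltz, Improved second-order
bounds for prediction with expert advice, Mach. Learn. 66 (2007).

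\bibitem{CT} G. Chen, M. Teboulle, Convergence analysis of a proximal-like
minimization algorithm using Bregman functions, SIAM J. Optim. 3 (1993).

\bibitem{Cut} A. Cutkosky, Combining online learning guarantees, COLT 2019.

\bibitem{DLLM} R. D'Orazio, N. Loizou, I. Laradji, I. Mitliagkas, Stochastic
mirror descent: convergence analysis and adaptive variants via the mirror
stochastic Polyak stepsize, arXiv:2110.15412.

\bibitem{DT} Y. Drori, M. Teboulle, An optimal variant of Kelley's cutting-plane
method, Math. Program. 160 (2016).

\bibitem{EK} T. van Erven, W.~M. Koolen, MetaGrad: multiple learning rates in
online learning, NeurIPS 2016.

\bibitem{FHPF} H. Fang, N.~J.~A. Harvey, V.~S. Portella, M.~P. Friedlander,
Online mirror descent and dual averaging: keeping pace in the dynamic case,
J. Mach. Learn. Res. 23 (2022).

\bibitem{FKMS} D.~J. Foster, S. Kale, M. Mohri, K. Sridharan, Parameter-free
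online learning via model selection, NeurIPS 2017.

\bibitem{GSE} P. Gaillard, G. Stoltz, T. van Erven, A second-order bound with
excess losses, COLT 2014.

\bibitem{GMS} S. Gupta, J. Moondra, M. Singh, Block-norm geometries for online
mirror descent with sparse losses, arXiv:2602.13177.

\bibitem{Kiw} K.~C. Kiwiel, A Bregman-projected subgradient method for convex
constrained nondifferentiable minimization, Operations Research Proceedings
1996, Springer, 1997.

\bibitem{KDPT} F. Kunstner, R. D'Orazio, V.~S. Portella, A. Taylor, Mirror Polyak
and a primal-dual lifting, arXiv:2608.17252.

\bibitem{LW} N. Littlestone, M.~K. Warmuth, The weighted majority algorithm,
Inform. and Comput. 108 (1994).

\bibitem{MG} D. Mart\'inez-Rubio, C. Guzm\'an, Stable movement for nondual
Lipschitz convex optimization: efficiency and nearly optimal oracle rates,
arXiv:2609.20701.

\bibitem{NL} A. Nedi\'c, S. Lee, On stochastic subgradient mirror-descent
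algorithm with weighted averaging, SIAM J. Optim. 24 (2014).

\bibitem{NY} A.~S. Nemirovsky, D.~B. Yudin, Problem Complexity and Method
Efficiency in Optimization, Wiley, 1983.

\bibitem{Nes} Yu. Nesterov, Primal-dual subgradient methods for convex problems,
Math. Program. 120 (2009).

\bibitem{OP} F. Orabona, D. P\'al, Scale-free online learning, Theoret. Comput.
Sci. 716 (2018).

\bibitem{Polyak67} B.~T. Polyak, A general method of solving extremum problems,
Soviet Math. Dokl. 8 (1967).

\bibitem{Polyak69} B.~T. Polyak, Minimization of unsmooth functionals, USSR
Comput. Math. Math. Phys. 9 (1969).

\bibitem{Shor} N.~Z. Shor, Minimization Methods for Non-Differentiable Functions,
Springer, 1985.

\bibitem{YA} B. Yuan, M.~S. Alkousa, Lipschitz-free mirror descent methods for
non-smooth optimization problems, arXiv:2506.01681.

\bibitem{ZZX1} Z. Zhu, Y. Zhang, Y. Xia, Convergence rate of projected
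subgradient method with time-varying step-sizes, preprint, 2023.

\bibitem{ZZX2} Z. Zhu, Y. Zhang, Y. Xia, Minimax strong duality and sharp
convex-hull limits for the projected subgradient method, arXiv:2611.36204.

\bibitem{ZG} A. Zoll, B. Grimmer, A complete characterization of optimal
subgradient methods for Lipschitz convex minimization, arXiv:2607.19240.

\end{thebibliography}

\end{document}
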